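# INEQUALITIES FOR MULTISTAGE STOCHASTIC PROGRAMS SOLVED FROM EXPECTED VALUES

Claude

*Autonomous unpublished manuscript*

A linear program with $n$ activities, $T$ stages and nonnegative costs has a random right-hand side, and at each stage the planner is told only its conditional expectation. Suppose that every activity can be undone for at most $\kappa$ times its cost, and that every linear function of a forecast revision has root mean square at most $\rho$ times its mean absolute value. We show that solving one smoothed expected value problem per stage gives a feasible policy whose expected cost is $O(\kappa\log(2nT\rho))$ times the optimum. No independence is assumed, and the policy does not use the distribution. On a family of examples, no policy that sees only the expectations does better, up to a constant. We also determine the worst-case cost ratio of the ordinary expected value policy when the constraints are equations and the cost is a sum of $p$-th powers. Its order is $T^{1-p/2}$ for $1<p<2$ and $(\log T)^{p-2}$ for $p\ge2$.

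---

In [10] Madansky asks how much is lost when a random right-hand side is replaced by its expectation. He bounds the optimal value on both sides, and relates the case of no loss to the theorem of Simon [14] and Theil [15] that conditional expectations are all one needs in a dynamic problem with quadratic cost. Behind his question lie Dantzig's conjecture [7] that the expected value solution is a good place to start, and Reiter's problem [13] of how little one must know about a distribution in order to decide well.

For linear programs the expected value solution can be poor, even if it is recomputed at every stage. In an example at the end of this paper it costs at least $T/2$, while the optimum is at most $\sqrt T$. We shall show that, when activities can be undone and forecast revisions satisfy a moment condition, nearly all such loss can be avoided with no further information. A change in the objective of the expected value problem brings the cost within a factor $O(\kappa\log(2nT\rho))$ of that of the best policy, which knows the whole distribution (Theorem 1). This order cannot be improved (Theorem 2). We then keep the ordinary expected value policy, drop the sign restrictions, and find what becomes of the Simon–Theil theorem when squares are replaced by $p$-th powers. The worst loss is a power of the horizon for $1<p<2$, and only a power of its logarithm for $p>2$ (Theorem 3).

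Earlier bounds on this loss are mainly of two kinds. Those descending from [10] and Birge [2], surveyed in [11], are computed separately for each problem. The closest a priori bounds are additive and have constants depending on the regularity of the model. Yan and Reiffers-Masson [16], who allow hard constraints, bound the loss by a multiple of the standard deviation or variance of stagewise independent noise. Messerer et al. [12] obtain a loss of fourth order in small noise for smooth problems, and Bozkurt et al. [3] treat partially observed systems. Our bounds are ratios, valid for noise of any size and any dependence, and the matrix enters only through $n$ and $\kappa$, or not at all. We know of no earlier bounds of this kind for general multistage programs.

We begin with the model. Let $\mathcal F_1\subset\dots\subset\mathcal F_T$ describe the information at the successive stages. The $m\times n$ matrix $A$ and the cost vector $c\ge0$ are fixed, and $b$ is integrable and $\mathcal F_T$-measurable. Activity $j$ belongs to a stage $t(j)$. A *signed policy* is a random vector $x$ such that $Ax=b$ and each $x_j$ is $\mathcal F_{t(j)}$-measurable. It is *feasible* if also $x\ge0$. The "here-and-now" value is

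$$V^*=\inf\{Ec'x:\ x\text{ feasible}\},$$

which we assume finite. The *forecasts* are $b_t=E(b\mid\mathcal F_t)$, with $b_0=0$. A *forecast policy* is one in which $x_j$ is a function of $b_1,\dots,b_{t(j)}$ alone. We write $\Delta b_t=b_t-b_{t-1}$, and likewise for other sequences. The letter $C$ denotes absolute constants, and $C_p$ constants depending only on $p$.

Theorem 1 uses two conditions.

**(R)** For some $\kappa\ge1$ and each $j$ there is a vector $r^j\ge0$, supported on activities of stage $t(j)$ or later, such that $-Ar^j$ is the $j$-th column of $A$ and $c'r^j\le\kappa c_j$.

**(M)** For some $\rho\ge1$, every $t$ and every $\theta\in\mathbb R^m$, we have $\{E(\theta'\Delta b_t)^2\}^{1/2}\le\rho\,E|\theta'\Delta b_t|$.

Condition (R) holds with some $\kappa$ whenever $c>0$ and there is complete recourse at every stage. It holds with $\kappa=1$ when a weighted sum of absolute values is minimized subject to equations. It excludes capacities that cannot be exceeded at any price. Condition (M) holds with an absolute constant for normal or log-concave revisions, and with $\rho=\sqrt S$ if each revision is determined by one of $S$ equally likely outcomes. It places no restriction on the dependence between stages.

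Let $D$ be the diagonal matrix with diagonal $c$, and let $U_t$ be the space of vectors supported on activities of stage $t$ or later. The possible revisions of a plan at stage $t$, measured in units of cost, form the set

$$H_t=\{Du:\ u\in U_t,\ Au=\Delta b_t\}.$$

When nonempty, it is a translate of $L_t=\{Du:u\in U_t,\ Au=0\}$, and $L_1\supset\dots\supset L_T$.

Any adapted choice of $h_t\in H_t$ defines a signed policy. Indeed, recover $u_t\in U_t$ from $(\Delta b_t,h_t)$ by a fixed linear right inverse of $u\mapsto(Au,Du)$, and put $x=\sum u_t$. Then $Ax=b$, $Dx=\sum h_t$, and $x_j$ is not changed after stage $t(j)$. In the other direction we have the following.

**Lemma 1:** *Let $x$ be a signed policy with $Dx$ integrable. Put $X_0=0$ and $X_t=E(Dx\mid\mathcal F_t)$. Then $\Delta X_t\in H_t$ almost surely.*

*Proof:* Project $(b,Dx)=(Ax,Dx)$ onto the orthogonal complement of $\{(Au,Du):u\in U_t\}$. The projection involves only activities of stages before $t$. It is therefore $\mathcal F_{t-1}$-measurable, and is zero if $t=1$. Hence the projection of $(\Delta b_t,\Delta X_t)$ is zero. ∎

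We now define the *smoothed policy*. It keeps a plan $Y_t\in\mathbb R^n$ and a vector $\mu_t\ge0$ recording how much each component of the plan has been revised. Start from $Y_0=\mu_0=0$, and write

$$P_t=\sum_j\bigl(Y_{t,j}^2+\mu_{t,j}^2\bigr)^{1/2},\qquad \varepsilon_t=\frac{P_{t-1}}{nT}.$$

At stage $t$ choose $h_t\in H_t$ to minimize $\sum_jf_{t,j}(h_{t,j})$, where

$$f_{t,j}(h)=\bigl\{(Y_{t-1,j}+h)^2+\mu_{t-1,j}^2+\varepsilon_t^2+h^2\bigr\}^{1/2}.\tag{1}$$

Ties are broken by least Euclidean norm. Then set

$$Y_t=Y_{t-1}+h_t,\qquad \mu_{t,j}^2=\mu_{t-1,j}^2+\varepsilon_t^2+h_{t,j}^2 .$$

Each step is a deterministic second-order cone program of the size of the expected value problem, and its value is $P_t$. Under (1), an activity that has already absorbed many revisions is charged little for the next one. This is how the policy discovers where errors can be left to cancel.

Let $x$ be the signed policy so obtained. Under (R) we carry out $\hat x=x^++\sum_jx_j^-r^j$. This is a feasible forecast policy, and

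$$c'\hat x\le\kappa\|Y_T\|_1\le\kappa P_T.\tag{2}$$

Scaling each coordinate by the root of a sum of past squares is an idea from adaptive gradient methods [8]. The use of an entropy to compare an online algorithm with an unknown optimum is also familiar; see [4]. The scalar inequality in the next proof is the one exploited in [6].

**Lemma 2:** *Let $Z\ge\varepsilon>0$ be square integrable and $\mathcal F_T$-measurable, and let $Z_t=E(Z\mid\mathcal F_t)$. If $\gamma_t$ is $\mathcal F_t$-measurable and $|\gamma_t|\le\frac12$, then*

$$E\sum_{t=2}^T\gamma_t\Delta Z_t\le E\Bigl[Z\log\frac Z\varepsilon\Bigr]+E\Bigl[Z\sum_{t=2}^T\gamma_t^2\Bigr].$$

*Proof:* For $w>0$ and real $a$ we have $aw\le w\log w-w+e^a$. Take $a=\gamma-\gamma^2$, for which $e^a\le1+\gamma$ when $|\gamma|\le\frac12$. This gives

$$\gamma(w-1)\le w\log w-w+1+\gamma^2w.$$

With $w=Z_t/Z_{t-1}$ it becomes

$$\gamma_t\Delta Z_t\le Z_t\log(Z_t/Z_{t-1})-\Delta Z_t+\gamma_t^2Z_t.$$

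Take expectations and sum. The first terms on the right telescope to $EZ\log(Z/\varepsilon)-EZ_1\log(Z_1/\varepsilon)$, and $Z_1\ge\varepsilon$. The second terms have mean zero. Finally, $E\gamma_t^2Z_t=E\gamma_t^2Z$. ∎

**Lemma 3:** *Suppose that for some signed policy the variable $\Gamma=\|Dx\|_1$ satisfies $E\Gamma\le V$ and $E\Gamma^2\le RV^2$, where $V>0$ and $R\ge1$. Then $EP_T\le CV\log(2nTR)$.*

*Proof:* Let $X_t$ be as in Lemma 1, and put

$$G_t=\sum_j\{f_{t,j}(h_{t,j})-f_{t,j}(0)\}.$$

We have $\sum_jf_{t,j}(0)\le P_{t-1}+n\varepsilon_t$. Each $f_{t,j}$ has Lipschitz constant at most $\sqrt2$, and $\Delta X_t$ competes in the minimization. Hence

$$P_t\le(1+1/T)P_{t-1}+G_t,\qquad G_t\le\sqrt2\,\|\Delta X_t\|_1 .$$

In particular $P_t$ is integrable. Let $\tau$ be the first $t$ with $P_t>V$, or $\infty$ if there is none, and fix $r\le T$. If $\tau>r$ then $P_r\le V$. Otherwise sum the first inequality from $\tau$ to $r$. In both cases

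$$P_r\le V+\sqrt2\max_t\|\Delta X_t\|_1+\sum_{\tau<t\le r}G_t+\frac1T\sum_{t<r}P_t.\tag{3}$$

By Doob's inequality, $\max_t\|X_t\|_1$ exceeds $s$ with probability at most $\min(V/s,RV^2/s^2)$. Integration gives

$$E\max_t\|\Delta X_t\|_1\le2V(2+\log R).\tag{4}$$

It remains to bound the sum of the $G_t$. Put $\varepsilon=V/(nT)$ and $\tilde\mu_{t,j}=(\mu_{t-1,j}^2+\varepsilon_t^2)^{1/2}$. Since $\varepsilon_{\tau+1}>\varepsilon$ and $\mu$ never decreases, we have $\tilde\mu_{t,j}\ge\varepsilon$ for $t>\tau$. For these $t$ the functions $f_{t,j}$ are differentiable; denote the derivative by $\dot f_{t,j}$. The gradient at the minimum is orthogonal to $h_t-\Delta X_t\in L_t$, so convexity gives

$$G_t\le\sum_j\dot f_{t,j}(h_{t,j})h_{t,j}=\sum_j\dot f_{t,j}(0)\Delta X_{t,j}+\sum_jg_{t,j}\Delta X_{t,j},$$

where $g_{t,j}=\dot f_{t,j}(h_{t,j})-\dot f_{t,j}(0)$. The event $\{t>\tau\}$ is empty for $t=1$. For $t\ge2$ both this event and the bounded variable $\dot f_{t,j}(0)$ are determined at stage $t-1$. The terms containing $\dot f_{t,j}(0)$ therefore contribute zero to the expectation.

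Now $f_{t,j}(h)$ is the length of $v(h)=(Y_{t-1,j}+h,\ \tilde\mu_{t,j},\ h)$, and its derivative is the inner product of $v(h)/|v(h)|$ with $(1,0,1)$. For nonzero vectors $v,w$ one has $\bigl|v/|v|-w/|w|\bigr|\le2|v-w|/|v|$. Consequently

$$|g_{t,j}|\le4|h_{t,j}|/\mu_{t,j}.$$

Fix $j$. Let $\gamma_t=g_{t,j}/8$ for $\tau<t\le r$, and $\gamma_t=0$ otherwise. Then $|\gamma_t|\le\frac12$. Since $\tilde\mu_{t+1,j}\ge\mu_{t,j}$,

$$\sum_t\gamma_t^2\le\frac14\sum_{\tau<t\le r}\Bigl(1-\frac{\tilde\mu_{t,j}^2}{\mu_{t,j}^2}\Bigr)\le\frac12\sum_{\tau<t\le r}\log\frac{\mu_{t,j}}{\tilde\mu_{t,j}}\le\frac12\log^+\frac{\mu_{r,j}}\varepsilon .$$

Apply Lemma 2 to $(c_jx_j)^++\varepsilon$ with $\gamma_t$, and to $(c_jx_j)^-+\varepsilon$ with $-\gamma_t$, and add. With $a_j=|c_jx_j|+2\varepsilon$ we obtain

$$E\sum_{\tau<t\le r}g_{t,j}\Delta X_{t,j}\le E\Bigl[8a_j\log\frac{a_j}\varepsilon+4a_j\log^+\frac{\mu_{r,j}}\varepsilon\Bigr]\le E\Bigl[12a_j\log\frac{8a_j}\varepsilon+\frac{\mu_{r,j}}2\Bigr].$$

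The last step uses $\log^+(\mu/\varepsilon)\le\log(8a/\varepsilon)+\mu/(8a)$.

Sum over $j$. We have $\sum_j\mu_{r,j}\le P_r$ and $\sum_ja_j\le\Gamma_1$, where $\Gamma_1=\Gamma+2V$. Moreover

$$E\,\Gamma_1\log\frac{8\Gamma_1}\varepsilon\le E\,\Gamma_1\Bigl\{\log(8nTR)+\frac{\Gamma_1}{RV}\Bigr\}\le3V\log(8nTR)+9V.$$

Together with (3) and (4) this gives

$$EP_r\le CV\log(2nTR)+\tfrac12EP_r+\frac1T\sum_{t<r}EP_t.$$

Induction on $r$ yields $EP_r\le2CV\log(2nTR)(1+2/T)^r$, and $(1+2/T)^r\le e^2$. ∎

The number $R$ refers to a policy that we do not know. Condition (M) removes it.

**Lemma 4:** *Assume (M), and put $Q=2nT\rho$. If some signed policy has $E\|Dx\|_1\le V$, where $V>0$, then there is a signed policy $\tilde x$ with $E\|D\tilde x\|_1\le3V$ and $E\|D\tilde x\|_1^2\le4Q^4V^2$.*

*Proof:* Let $d_t=\min\{\|h\|_1:h\in H_t\}$. By Lemma 1, $Ed_t\le2V$. The number $d_t$ is a seminorm of $\Delta b_t$ on the space $AU_t$, whose dimension is at most $n$. An Auerbach basis for this seminorm supplies at most $n$ vectors $\theta_i$ such that

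$$\max_i|\theta_i'\Delta b_t|\le d_t\le\sum_i|\theta_i'\Delta b_t|.$$

Thus (M) gives $(Ed_t^2)^{1/2}\le2n\rho V$, and $d=\sum_td_t$ satisfies $(Ed^2)^{1/2}\le QV$.

Use the revisions $\Delta X_t$ before the first stage at which $\|X_t\|_1>Q^2V$. At that stage and all later ones, use a revision of norm $d_t$. By Doob's inequality the switch has probability at most $Q^{-2}$. If there is no switch, $D\tilde x=Dx$. In every case $\|D\tilde x\|_1\le Q^2V+d$, which gives the bound on the second moment. By the Schwarz inequality the mean is at most $V+Q^2V\cdot Q^{-2}+QV\cdot Q^{-1}=3V$. ∎

Apply Lemma 4 with any $V>V^*$, and then Lemma 3 with $3V$ in place of $V$ and $R=Q^4$. In view of (2), this establishes our first result.

**Theorem 1:** *Under (R) and (M), the smoothed policy $\hat x$ is feasible and*

$$V^*\le Ec'\hat x\le C\kappa\log(2nT\rho)\,V^*.$$

*Under (R) alone, $Ec'\hat x\le C\kappa\log(2nTR)\,Ec'x$ for every feasible $x$ and every $R\ge1$ such that $E(c'x)^2\le R(Ec'x)^2<\infty$.*

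The second statement comes directly from (2) and Lemma 3. The policy is the same for every distribution, and does not need to know $\rho$, $R$ or $V^*$.

One may ask whether a better use of the forecasts would remove the logarithm. The obstacle is information that changes the shape of future errors without changing any mean.

Let the rows of a program be the $4^k$ leaves of a binary tree of depth $2k$, and identify each node with the set of leaves below it. Let $\pi_I$ be the vector that spreads unit mass evenly over the node $I$. Let $W_i$ be the space of vectors that are constant on every node of depth $i$ and sum to zero over every node of depth $i-1$. Choose a path $I_0\supset I_1\supset\dots\supset I_{2k}$ uniformly at random. The vectors $\delta_i=\pi_{I_i}-\pi_{I_{i-1}}\in W_i$ are martingale differences.

Take $T=k+1$. At stage $t\le k$ the node $I_{2t-1}$ is known, and at stage $T$ the whole path is known. The constraints are

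$$y^+-y^--\sum_{t=1}^kv_t=b,\qquad b=\pi_{I_0}+\sum_{t=1}^k\delta_{2t}.$$

Here $v_t\in W_{2t-1}$ is chosen at stage $t$ at no cost, its coordinates in a basis being written as differences of nonnegative activities. The vectors $y^+,y^-\ge0$ are chosen at stage $T$, at unit costs $1$ and $\kappa$. Then $n\le4^{k+1}$, (R) holds, and (M) holds with $\rho=2^k$.

The coordinates of $y=y^+-y^-$ always sum to one. The choice $v_t=\delta_{2t-1}$ gives $y=\pi_{I_{2k}}$, so $V^*=1$.

The forecast $b_t=\pi_{I_0}+\sum_{s<t}\delta_{2s}$, however, depends only on $I_{2t-2}$. Under a forecast policy the same is true of $v_t$. Write

$$y=\pi_{I_{2k}}+\sum_s(v_s-\delta_{2s-1}),$$

and let $J$ and $\tilde J$ be the siblings of $I_{2t-1}$ and $I_{2t}$. Consider the average of $y$ over $J$ minus its average over $\tilde J$. The vector $\pi_{I_{2k}}$ vanishes on both sets. The terms with $s<t$ are constant on $I_{2t-2}$, and those with $s>t$ average to zero on both sets. The term $-\delta_{2t-1}$ contributes $1/|J|$. The contribution of $v_t$ has mean zero, because $I_{2t-1}$ is equally likely to be either child of $I_{2t-2}$.

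Since $|\tilde J|=|J|/2$, it follows that $E\sum_{i\in J\cup\tilde J}|y_i|\ge\frac12$. These sets are disjoint for different $t$, so $E\|y\|_1\ge k/2$. The negative part of $y$ has mass $(\|y\|_1-1)/2$, and we arrive at the following.

**Theorem 2:** *For every $\kappa\ge1$ and integer $k\ge4$ there is a program satisfying (R) and (M), with $T=k+1$, $n\le4^{k+1}$, $\rho=2^k$ and $V^*=1$, in which every feasible forecast policy has expected cost at least*

$$\kappa k/8\ \ge\ C^{-1}\kappa\log(2nT\rho).$$

*This includes forecast policies designed with full knowledge of the distribution.*

We turn to the ordinary expected value policy, in the setting of Simon and Theil. Conditions (R) and (M) are no longer assumed. Fix $1<p<\infty$, put $\Phi(y)=\sum_j|y_j|^p$, and minimize $E\Phi(Dx)$ over signed policies. At stage $t$ the *expected value policy* fixes the past decisions, replaces $b$ by $b_t$, and solves the resulting deterministic problem. In our notation $Y_0=0$, and

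$$Y_t\ \text{ minimizes }\Phi\text{ on }Y_{t-1}+H_t.$$

Let $r_p(T)$ be the supremum of the ratio of $E\Phi(Y_T)$ to the optimal value. The supremum is taken over all $T$-stage problems, of any size, whose optimal value is positive and finite.

The upper bound compares a greedy step with the step of the optimum, as is done for load balancing in [1]. For $p>2$ it also uses the dyadic argument of Rademacher and Menshov; see [9].

**Lemma 5:** *We have $r_2(T)=1$, $\ r_p(T)\le C_pT^{1-p/2}$ for $p<2$, and $r_p(T)\le C_p(1+\log_2T)^{p-2}$ for $p>2$.*

*Proof:* Take a signed policy of finite cost $V$, define $X_t$ by Lemma 1, and put $S_j=\{\sum_t(\Delta X_{t,j})^2\}^{1/2}$. Burkholder's inequality [5] states that $ES_j^p\le C_pE|X_{T,j}|^p$. Hence $E\sum_jS_j^p\le C_pV$.

Put $F_t=E\Phi(Y_t)$. By Lemma 1,

$$\Phi(Y_t)\le\Phi(Y_{t-1}+\Delta X_t),\tag{5}$$

so $F_t$ is finite. When the right side is expanded about $Y_{t-1}$, the linear term has mean zero; for $t=1$ it vanishes because $Y_0=0$. For $p=2$ this gives $F_T\le E\sum_jS_j^2=V$. For $p<2$ the remainder is at most $C_p\sum_j|\Delta X_{t,j}|^p$, and $\sum_t|\Delta X_{t,j}|^p\le T^{1-p/2}S_j^p$. This settles these two cases.

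Let $p>2$. The gradient $\nabla\Phi(Y_s)$ is orthogonal to $L_s$, and hence to $\Delta Y_t-\Delta X_t$ for every $t>s$. Therefore

$$E\langle\nabla\Phi(Y_s),Y_t-Y_s\rangle=0\qquad(0\le s\le t).$$

The convexity of $u(y)=|y|^{p/2}$ gives

$$|z|^p-|y|^p-p|y|^{p-2}y(z-y)\ge\{u(z)-u(y)\}^2.$$

It follows that

$$E\sum_j\{u(Y_{t,j})-u(Y_{s,j})\}^2\le F_t-F_s.\tag{6}$$

Let $\Lambda=1+\log_2T$ and $Y_j^*=\max_t|Y_{t,j}|$. Every interval $(0,t]$ is a disjoint union of at most $\Lambda$ dyadic intervals. So $(Y_j^*)^p$ is at most $\Lambda$ times the sum of the squared increments of $u(Y_{\cdot,j})$ over all dyadic intervals in $(0,T]$. By (6), the intervals of any one length contribute at most $F_T$ after we sum over $j$ and take expectations. Thus

$$E\sum_j(Y_j^*)^p\le\Lambda^2F_T.$$

Write $f=F_T^{1/p}$ and $g=(E\sum_jS_j^p)^{1/p}$. Taylor's formula in (5) and Hölder's inequality give

$$f^p\le p^2E\sum_j(Y_j^*+S_j)^{p-2}S_j^2\le p^2(\Lambda^{2/p}f+g)^{p-2}g^2.$$

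Either $f\le g$, or this inequality yields $f^p\le C_p\Lambda^{p-2}g^p$. ∎

To show that these orders are attained, we shall prescribe the plans first and find the program afterwards. It is convenient to work in a finite orthogonal sum of Euclidean spaces, called *blocks*, and to put

$$\Psi(y)=\sum_B|y_B|^p,\qquad \mathcal J(y)=\bigl(|y_B|^{p-2}y_B\bigr)_B=\nabla\Psi(y)/p.$$

**Lemma 6:** *On a finite probability space, let $X_0,\dots,X_T$ be a martingale and $Y_0,\dots,Y_T$ an adapted sequence, with $X_0=Y_0$ constant and $E\Psi(X_T)>0$. Put $v_t=\Delta Y_t-\Delta X_t$, and suppose that*

$$\langle\mathcal J(Y_s(\omega)),v_t(\tilde\omega)\rangle=0\quad\text{for }1\le s\le t\le T\text{ and all }\omega,\tilde\omega.\tag{7}$$

*Then $r_p(T)\ge E\Psi(Y_T)/E\Psi(X_T)$.*

*Proof:* Let $L_t$ be spanned by all the values of $v_t,\dots,v_T$. Consider the constraint $y-\sum_tu_t=X_T$, where $u_t\in L_t$ is chosen at stage $t$ at no cost, and $y$ is chosen at stage $T$ at cost $\Psi(y)$. Here $H_t=\Delta X_t+L_t$ for $t\ge2$, and $H_1=X_1+L_1$. By (7), the successive expected value plans are $Y_1,\dots,Y_T$. The policy $u_t=0$ costs $E\Psi(X_T)$.

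It remains to replace $\Psi$ by a sum of scalar powers. The function $|y_B|^p$ is a constant multiple of the average of $|\theta'y_B|^p$ over unit vectors $\theta$. Approximating these averages by finite sums gives injective linear maps $\Theta_i$ with $\Phi(\Theta_iy)/\Psi(y)\to1$ uniformly in $y\ne0$. Apply $\Theta_i$ to the constraint and use the cost $\Phi$. Since $\Psi$ is strictly convex and coercive, induction on $t$ shows that the new plans, pulled back by $\Theta_i$, converge to $Y_t$ at every $\omega$. Both expected costs therefore converge. If $E\Psi(Y_T)>0$, the optimal values are eventually positive by the proof of Lemma 5; otherwise there is nothing to prove. ∎

Both constructions use one device. A shock enters a block called a *pool*, and the policy passes most of it to two blocks called *bins*. The next shock changes the marginal costs in these bins, and the policy then empties the pool. The following lemma supplies the proportions.

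**Lemma 7:** *For $p\ne2$ there are $\gamma_1,\gamma_2,\sigma_0\in(0,1)$, depending only on $p$, with the following property. For each $\lambda\in[1,2]$ there is $\beta\in[\frac12,2]$ such that*

$$(\beta^2+\gamma_2^2/\lambda^2)^{p/2-1}\beta(\beta-1)+(\lambda^2+\gamma_2^2)^{p/2-1}\gamma_2(\gamma_2-\gamma_1)=0\tag{8}$$

*and, with $w_1=(1+\gamma_2^2/\lambda^2)^{p/2-1}$,*

$$\sigma:=w_1(\beta-1)+\gamma_1^{p-1}(\gamma_2-\gamma_1)\in[\sigma_0,1].$$

*Proof:* Let $(\gamma_1,\gamma_2)$ be $(\eta,2\eta)$ if $p<2$, and $(2\eta,\eta)$ if $p>2$. As $\eta\to0$, the implicit function theorem gives a solution of (8) with

$$\beta-1=-\lambda^{p-2}\gamma_2(\gamma_2-\gamma_1)+o(\eta^2),$$

uniformly in $\lambda$. Thus $\sigma=\eta^p+O(\eta^2)$ if $p<2$, and $\sigma=\lambda^{p-2}\eta^2+o(\eta^2)$ if $p>2$. Fix $\eta$ sufficiently small. ∎

Let $\mathcal H$ be the orthogonal sum of planes $\Pi_0,\dots,\Pi_T$, and fix a unit vector $\xi_0\in\Pi_0$. Let $\xi_1,\dots,\xi_T$ be independent, with $\xi_s$ observed at stage $s$ and uniform on three unit vectors of $\Pi_s$ that sum to zero. Bins $1,\dots,T+1$ are copies of $\mathcal H$, and bin $1$ contains $\gamma_2\xi_0$ from time $0$ on.

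Each shock $s\ge1$ is assigned a pool, and $\Delta X_s$ is the vector $M\lambda^s\xi_s$ placed in that pool. The contribution of this shock to $Y_t$ in its pool, in bin $s$ and in bin $s+1$ is $\lambda^s\xi_s$ times

$$(0,0,0)\ \text{ if }t<s,\qquad(\alpha,1,\gamma_1)\ \text{ if }t=s,\qquad(0,\beta,\gamma_2)\ \text{ if }t>s.$$

The numbers $\alpha$ and $M$ are still to be chosen. In both constructions the norm of the pool at time $s$, raised to the power $p-2$, will equal $\lambda^{s(p-2)}w$, with $w$ independent of $s$.

We verify (7) one plane at a time. The $\Pi_s$-part of $v_t$ vanishes except for $t=s$ and $t=s+1$, where it equals, respectively,

$$\lambda^s(\alpha-M,\ 1,\ \gamma_1)\xi_s\qquad\text{and}\qquad\lambda^s(-\alpha,\ \beta-1,\ \gamma_2-\gamma_1)\xi_s.$$

The $\Pi_s$-part of $\mathcal J(Y_r)$ vanishes for $r<s$. The squared norms of bins $s$ and $s+1$, divided by $\lambda^{2s}$, are $1+\gamma_2^2/\lambda^2$ and $\gamma_1^2$ at time $s$. At time $s+1$ they are $\beta^2+\gamma_2^2/\lambda^2$ and $\lambda^2+\gamma_2^2$.

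After we remove the common factor $\lambda^{ps}\langle\xi_s(\omega),\xi_s(\tilde\omega)\rangle$, the condition for $(r,t)=(s+1,s+1)$ is (8). The conditions for $(s,s+1)$ and $(s,s)$ are

$$w\alpha^2=\sigma,\qquad w\alpha(M-\alpha)=w_1+\gamma_1^p.\tag{9}$$

For $p<2$ nothing more is needed. Take $\lambda=1$, and let all shocks share one pool, a copy of $\mathcal H$. Then $w=\alpha^{p-2}$, and (9) determines positive constants $\alpha$ and $M$. We have

$$\Psi(Y_T)\ge2^{-p}T,\qquad\Psi(X_T)=M^pT^{p/2}+\gamma_2^p.$$

Lemma 6 now gives $r_p(T)\ge C_p^{-1}T^{1-p/2}$.

For $p>2$ a shock is expensive when it meets a large component of the plan. We shall make the policy carry a high, narrow peak from pool to pool, so that the peak always arrives together with the shock. The peak is logarithmic, as in Menshov's example for orthogonal series [9].

Let $T$ be large, $N=\lfloor\sqrt T\rfloor$ and $\lambda=1+1/N$. For integers $i$ define

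$$y(i)=\chi\Bigl(\log\frac N{1+|i|}\Bigr),\qquad\chi(u)=u_+^3(1+u_+)^{2/p-3}.$$

Choose $\alpha>0$ so that $w=(y(0)^2+\alpha^2)^{p/2-1}$ satisfies $w\alpha^2=\sigma$. Then $\alpha^2\le y(0)^{2-p}$, whence

$$\alpha^p\le C_p(\log N)^{2-p}.\tag{10}$$

Put $z(i)=y(i)^{p-1}$ for $i\ne0$, and $z(0)=wy(0)$. Let $\varphi(k)=\sum_iz(i)y(i-k)$. This is an even function of finite support.

**Lemma 8:** *There is a number $B=C_pN$ such that $\psi(k)=B\lambda^{-|k|}-\varphi(k)$ is a positive definite sequence and $\psi(0)\ge B/2$.*

*Proof:* Let $f=y$ and $a=2/p$, or let $f=y^{p-1}$ and $a=2-2/p$. Both $\chi$ and $\chi^{p-1}$ are twice continuously differentiable, with first and second derivatives bounded by $C_p(1+u_+)^{a-1}$ for the corresponding $a$. Put $\ell(k)=1+\log(N/k)$. The second differences $d_k=f(k+1)-2f(k)+f(k-1)$ then satisfy

$$|d_k|\le C_p\,\ell(k)^{a-1}k^{-2}\qquad(1\le k\le N),$$

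and they vanish for $k>N$. Summation by parts gives $f(i)=\sum_{k=1}^Nd_k(k-|i|)_+$.

For $|\theta|\le\pi$ put $K=\min(N,\pi/|\theta|)$. The Fourier transform of $(k-|i|)_+$ is $\sin^2(k\theta/2)/\sin^2(\theta/2)$, which is at most $\min(k,K)^2$ for $k\le N$. The ratio $\ell(k)/\ell(K)$ and its reciprocal are at most $1+|\log(k/K)|$, and $|a-1|<1$. Hence

$$|\hat f(\theta)|\le C_p\ell(K)^{a-1}\sum_{k\ge1}\bigl(1+|\log(k/K)|\bigr)\min(1,K^2/k^2)\le C_pK\ell(K)^{a-1}.$$

The function $z$ differs from $y^{p-1}$ only at $0$, and there by at most $C_p\alpha^2y(0)^{p-3}\le C_p$. So

$$|\hat y|\le C_pK\ell(K)^{2/p-1},\qquad|\hat z|\le C_pK\ell(K)^{1-2/p}.$$

The logarithms cancel in the product, and $|\hat\varphi|\le C_pK^2$.

The transform of $\lambda^{-|k|}$ is $(1-\lambda^{-2})/|1-\lambda^{-1}e^{i\theta}|^2$, which is at least $K^2/(CN)$. For a suitable $B=C_pN$, the sequence $\frac12B\lambda^{-|k|}-\varphi(k)$ therefore has a nonnegative transform. Both assertions follow. ∎

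By Lemma 8 there are vectors $q_0,\dots,q_T$ in a Euclidean space with $\langle q_s,q_t\rangle=\psi(0)^{2/p-1}\psi(t-s)$. They satisfy

$$|q_s|^p=\psi(0),\qquad|q_s|^{p-2}\langle q_s,q_t\rangle=\psi(t-s).$$

Take pools numbered $-N,\dots,T+N$, each a copy of $\mathbb R\oplus\mathcal H$, and assign shock $s$ to pool $s$. In $Y_t$, let the real coordinate of pool $i$ be $\lambda^ty(i-t)$. This agrees with our choice of $w$. Add one block whose content is $\lambda^tq_t$.

Let $Z_t$ be the deterministic vector consisting of these real coordinates and this block. For $s\ge1$,

$$\langle\mathcal J(Y_s),Z_t\rangle=\lambda^{(p-1)s+t}\{\varphi(t-s)+\psi(t-s)\}=B\lambda^{(p-1)s+t-|t-s|}.$$

The last expression does not depend on $t$ when $t\ge s$. Thus

$$\langle\mathcal J(Y_s),\Delta Z_t\rangle=0\quad(s<t),\qquad\langle\mathcal J(Y_t),\Delta Z_t\rangle=\lambda^{pt}\zeta,\tag{11}$$

where $0<\zeta=B(1-\lambda^{-2})\le C_p$.

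We must cancel the term $\lambda^{pt}\zeta$. Since $p>2$, we can fix $\vartheta$ with $\frac12<\vartheta<2^{-1/(p-1)}$. For each $t\ge1$ add a triple of one-dimensional blocks. Identify $\Pi_t$ with the plane of vectors in $\mathbb R^3$ that sum to zero, in such a way that the values of $\xi_t$ are the permutations of $(2,-1,-1)/\sqrt6$. Let $e_t$ be the corresponding permutation of $(1,-\vartheta,-\vartheta)$. With $\mathbf 1=(1,1,1)$,

$$e_t=a_1\xi_t-a_0\mathbf 1,\qquad\mathcal J(e_t)=g_1\xi_t+g_0\mathbf 1,$$

where the constants $a_1$, $g_1$, $a_0=(2\vartheta-1)/3$ and $g_0=(1-2\vartheta^{p-1})/3$ are all positive. In the plan, let the $t$-th triple be empty before time $t$ and contain $\nu\lambda^te_t$ from time $t$ on. Here $\nu>0$ is defined by $3\nu^pa_0g_0=\zeta$.

The vector $v_t$ now consists of its $\Pi_t$-part, its $\Pi_{t-1}$-part, and a deterministic part. The last is $\Delta Z_t$ together with $-\nu\lambda^ta_0\mathbf 1$ in the $t$-th triple. By (11) and the choice of $\nu$, it is orthogonal to $\mathcal J(Y_s)$ for all $1\le s\le t$. The conditions for the planes are the same as before, except that the second equation in (9) becomes

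$$w\alpha(M-\alpha)=w_1+\gamma_1^p+\nu^pa_1g_1.$$

This determines $M$, and $M\le C_p\alpha$ because $w\alpha^2=\sigma\ge\sigma_0$. All of (7) now holds.

Finally we compare the costs. We have

$$\Psi(Y_T)\ge\lambda^{pT}\psi(0)\ge\lambda^{pT}B/2.$$

The initial vector $X_0=Y_0$ satisfies $\Psi(X_0)\le\varphi(0)+\psi(0)+1=B+1$. The shocks enter different pools, so

$$\Psi(X_T)\le2^p\Bigl(B+1+M^p\sum_{s=1}^T\lambda^{ps}\Bigr)\le C_pN(1+\alpha^p\lambda^{pT}).$$

Since $\lambda^T\ge2^N$, Lemma 6 and (10) give $r_p(T)\ge C_p^{-1}(\log T)^{p-2}$ for large $T$. The remaining values of $T$ are covered by $r_p(T)\ge1$. Together with Lemma 5, the two constructions give our last result.

**Theorem 3:** *For $T$-stage programs with equality constraints, random right-hand side and cost $\sum_j|c_jx_j|^p$, the worst ratio of the expected cost of the expected value policy to the optimum satisfies*

$$r_p(T)\asymp\begin{cases}T^{1-p/2},&1<p<2,\\ (\log T)^{p-2},&2\le p<\infty,\end{cases}$$

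*for $T\ge2$, with constants depending only on $p$. The upper bounds hold for all matrices and all distributions with finite optimal value. The lower bounds hold already for independent forecast revisions taking three values each.*

A small linear program shows the difference between the two policies. Let $\xi_1,\dots,\xi_T$ now be independent scalars, each equal to $1$ or $-1$ with equal probability, with $\xi_t$ observed at stage $t$. The constraints are

$$s_t-s_{t-1}+z_t=\xi_t,\qquad s_0=0,$$

where $s_t$ and $z_t$ belong to stage $t$. The cost is $|s_T|+\sum_tc_t|z_t|$, with $\frac12\le c_1<\dots<c_T<1$. An imbalance may thus be corrected at once or carried forward. Splitting the variables into positive and negative parts gives a linear program with $n=4T$ and $\kappa=\rho=1$.

The expected value policy forecasts no future imbalance, and so always makes the cheapest correction, $z_t=\xi_t$. It pays at least $T/2$. Carrying everything forward costs $E|\sum_t\xi_t|\le\sqrt T$. By Theorem 1 the smoothed policy, which receives exactly the same forecasts, pays $O(\sqrt T\log T)$ in expectation.

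For linear programs satisfying (R) and (M), the inequalities of [10] can therefore be supplemented by

$$V^*\ \le\ Ec'\hat x\ \le\ C\kappa\log(2nT\rho)\,V^*,$$

where $\hat x$ is computed from expected values alone. Theorem 2 shows that a factor of this order can be the price of having only those values. The example shows that the usual way of using them can cost far more.
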